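# Random Gossip Leads Distributed EM to a Strict Local Maximizer, with Application to NLOS Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed expectation maximization (EM) algorithm of Xu, Quitin, Leng, Tay and Razul for target localization in non-line-of-sight (NLOS) environments. Its convergence theorem shows that the sensors agree and approach the set of stationary points of the likelihood. We prove that they converge to a single strict local maximizer, almost surely and from every initial state. No noise is added and no random initialization is used, because the randomness of the gossip already rules out saddle points. In the localization model, the result holds for almost every sensor deployment and measurement. It requires at least 8 sensors under pairwise or broadcast gossip, and at least 63 under any other non-deterministic gossip law allowed by the original theorem. It can fail for deterministic gossip. The constraints may be active, and the step sizes need not be square summable.

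**Keywords:** Target localization, expectation maximization, gossip algorithms, saddle points, stochastic approximation.

## I. Introduction

A wireless sensor network can locate a non-cooperative transmitter from time-difference-of-arrival (TDOA) and angle-of-arrival (AOA) measurements. When the signals arrive through reflections, the unknown scatterers make the likelihood a mixture. Xu et al. [1] maximize this likelihood with an EM algorithm in which neighboring sensors average their statistics by random gossip.

Their Theorem 1 states that the estimates reach consensus and that their distance to the stationary set tends to zero. The limit is described in [1] as a local maximizer, but the theorem neither provides a limit nor excludes saddle points.

The usual way to exclude saddle points is to show that noise pushes the iterates away from them. Here the measurements are fixed and the E-step is exact. Under the pairwise gossip used in [1], the next network average is even a deterministic function of the current state. In this paper, we show that a much smaller effect suffices. Changing one pairwise exchange moves the later average by the order of the *square* of the step size, and the dynamics near a saddle point amplify this change.

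### A. Main Contributions

- We prove almost sure convergence to one strict local maximizer from every initial state, for a class of latent variable models and every non-deterministic gossip law (Theorem 1). Deterministic gossip does not have this property (Proposition 1).
- We verify all model assumptions for NLOS localization (Theorem 2). No condition on the M-step or on the Hessians of the likelihood is left to be checked.
- We prove an instability theorem for general gossip recursions without observation noise (Theorem 3). It allows singular gossip matrices and non-isolated equilibria, and it also applies to distributed gradient descent.

### B. Related Works

The algorithm of [1] builds on online and gossip EM [2], [3]. The general theory of gossip stochastic approximation [4], [5] gives convergence to a connected set of equilibria. Łojasiewicz inequalities give convergence to one point for stochastic gradient methods [6], [7], but that point may be a saddle.

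Saddle points are usually excluded by one of two mechanisms. The first is noise of the order of the step size in the unstable directions, as in Pemantle's theorem [8] and in stochastic approximation EM [9]. The closest distributed result is that of Swenson et al. [10]. It holds from every initial point, but uses a fixed graph and assumes that the network-averaged gradient noise excites all directions. There is no such noise here.

The second mechanism is a stable manifold argument showing that the trapped initial points are negligible. It is used for distributed methods in [11] and for varying steps in [12]. A pathwise version, which removes the excitation assumption for stochastic methods, is given in [13]. These arguments do not cover a prescribed initial state. Their usual form also needs nonsingular updates, whereas pairwise gossip matrices are singular. For random reshuffling, escape through a second-order bias is studied in [14]. We know of no earlier result that derives saddle avoidance from the randomness of gossip alone.

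Our proofs borrow the ODE method and the step-size condition from [15], and absolute probability vectors from the theory of stochastic matrix products [16]. The comparison of two nearby trajectories appears in [17]. Our Lyapunov function is modeled on normal map merit functions [18], and Lemma 5 is a version of Sontag's dimension count [19].

Section II gives the model, and Section III recalls the algorithm. Section IV states the results and outlines their proofs. Section V examines the hypotheses, and Section VI concludes. The proofs are in the appendices.

*Notations:* We write $|\cdot|$ for the Euclidean norm and $f'$ for the Jacobian of $f$. The all-ones vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^T/m$. For an $m\times d$ array $\mathbf s$ with rows $s_i^T$, we set $\|\mathbf s\|=\max_i|s_i|$. For an $m\times m$ matrix, $\|\cdot\|$ is the largest $\ell^1$ norm of a row. The Frobenius inner product is $\langle\cdot,\cdot\rangle$, and $\mathrm{Sym}_p$ is the space of symmetric $p\times p$ matrices.

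## II. System Model

### A. NLOS localization

There are $N=m+1$ sensors at $\mathbf p_0,\dots,\mathbf p_m\in\mathbb R^2$, and sensor 0 is the reference. The target is at $\mathbf q$. Let $\mathbf e(\gamma)=(\cos\gamma,\sin\gamma)^T$. A signal that arrives at angle $\theta_i$, after reflection on a scatterer of orientation $\gamma_i$, has traveled the distance $\mathbf g_i^T(\mathbf q-\mathbf p_i)$, where $\mathbf g_i=\mathbf e(\gamma_i)\sec(\theta_i-\gamma_i)$.

The orientation $\gamma_0$ is known. Put $u=\sec(\theta_0-\gamma_0)$ and $\ell(\mathbf q)=\mathbf e(\gamma_0)^T(\mathbf q-\mathbf p_0)$. Sensor $i\ge1$ measures a TDOA $\tilde d_i$, whose error
$$r_i=\tilde d_i-\mathbf g_i^T(\mathbf q-\mathbf p_i)+u\,\ell(\mathbf q)$$
is $\mathcal N(0,\sigma_i^2)$. It also measures an AOA $\tilde\theta_i$.

The angle $\theta_i$ is uniform on the window $[\tilde\theta_i-\eta,\tilde\theta_i+\eta]$, with $\eta>0$. Independently, $\gamma_i=\beta_j$ with probability $\varpi_j>0$, for $j=1,\dots,M$. We assume that $M\ge3$ and that the $\beta_j$ are more than $2\eta$ apart modulo $\pi$. An AOA is *admissible* if its window contains no direction $\beta_j+\pi/2$ modulo $\pi$, so that $\mathbf g_i$ is bounded.

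The common parameter is $x=(\mathbf q,u)\in X=\mathcal Q\times\mathcal U$. Here $\mathcal U$ is the compact interval allowed by the reference AOA, and $\mathcal Q$ is a compact convex polygon on which the reference path length $u\ell(\mathbf q)$ does not vanish. The local log-likelihood is
$$K_i(x)=\log\mathbb E_{\theta_i,\gamma_i}\exp(-r_i^2/2\sigma_i^2).$$

We fix two points in the description of [1]. First, the angles $\theta_i$, $i\ge1$, are integrated out. This is how the convergence proof in [1] treats them, although its M-step also lists point estimates of them. Second, the geometric restrictions on the target are represented by one set $\mathcal Q$ shared by all sensors.

The function $-r_i^2/2\sigma_i^2$ is quadratic in $\mathbf q$ for fixed $u$, and quadratic in $u$ for fixed $\mathbf q$. Let $\phi(x)=(\mathrm{Vec}(\mathbf q\mathbf q^T),\mathbf q,u^2,u)$. Let $\bar s_i(x)$ be the posterior mean at $x$ of the corresponding coefficients, so that it stacks the two statistics of [1]. Fisher's identity gives
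$$\nabla K_i(x)=\phi'(x)^T\bar s_i(x).\tag{1}$$

### B. General model

More generally, let $X\subset\mathbb R^p$ be a compact convex polytope with nonempty interior. Let $K_i$ and the $\mathbb R^d$-valued maps $\bar s_i,\phi$ be smooth near $X$ and satisfy (1). Define the symmetric matrices
$$\mathcal H_i=-\sum_k\bar s_{i,k}\nabla^2\phi_k,\qquad \mathcal M_i=\phi'^T\bar s_i'=\nabla^2K_i+\mathcal H_i .$$
The symbols $K,\bar s,\mathcal H,\mathcal M$ denote averages over $i=1,\dots,m$. The stationary set is
$$\mathcal E=\{x\in X:\nabla K(x)^T(y-x)\le0\text{ for all }y\in X\}.$$

## III. Distributed EM Algorithm

Node $i$ holds a statistic $s_i^n$ and an estimate $x_i^n$. Iteration $n$ has three steps.

1. *Local E-step:* $\tilde s_i^n=s_i^{n-1}+\lambda_n(\bar s_i(x_i^{n-1})-s_i^{n-1})$.
2. *Gossip step:* $s_i^n=\sum_jW_n(i,j)\tilde s_j^n$.
3. *Local M-step:* $x_i^n=\bar x(s_i^n)$, where $\bar x(s)=\arg\max_{x\in X}s^T\phi(x)$.

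We take $x_i^0=\bar x(s_i^0)$. In the localization model, the M-step splits into the two maximizations over $\mathbf q$ and $u$. Let $h_i(s)=\bar s_i(\bar x(s))-s$, and let $H(\mathbf s)$ have rows $h_i(s_i)^T$. Then
$$\mathbf s_n=W_n\big(\mathbf s_{n-1}+\lambda_nH(\mathbf s_{n-1})\big).\tag{2}$$

Two standard protocols run on any connected undirected graph. In *pairwise gossip* [20], the endpoints of a random edge average their values, and every edge has positive probability. In *broadcast gossip* [21], a uniformly chosen node transmits, and its neighbors give its value a fixed weight $\beta\in(0,1)$.

## IV. Convergence Analysis

**Assumption 1.** There are $\mu>0$ and a compact convex set $\mathcal S$, containing the sets $\bar s_i(X)$ and the initial statistics, such that
$$s^T\big(\phi(\bar x(s))-\phi(x)\big)\ge\tfrac\mu2|x-\bar x(s)|^2\qquad(s\in\mathcal S,\ x\in X).$$

On a compact set of statistics, this follows from the uniqueness and negative definiteness used in [1]. It also allows maximizers on the boundary of $X$.

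**Assumption 2.** We have $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$, and $\sum e^{-c/\lambda_n}<\infty$ for every $c>0$.

The last condition holds if $\sum\lambda_n^2<\infty$, as required in [1]. It also holds for $\lambda_n=n^{-a}$ with any $a\in(0,1]$. We call the steps *regular* if $\lambda_{n+1}/\lambda_n\to1$. Regularity is also assumed in Theorem 1 of [4], on which the proof in [1] is based.

**Assumption 3.** The $W_n$ are i.i.d., nonnegative and row stochastic. Their mean $\bar W$ is column stochastic, and the spectral norm of $\mathbb E[W_1^T(I-J)W_1]$ is at most some $\rho\in(0,1)$.

This is the gossip assumption of [1]. Both standard protocols satisfy it [4].

The last assumption says that the data of each node affect its likelihood in sufficiently many ways. Put $\Xi_i=(\nabla K_i,\mathcal M_i,\mathcal H_i)$.

**Assumption 4.** Node $i$ has data $a_i$ in a connected open subset $O_i$ of a Euclidean space. The maps $K_i,\bar s_i,\phi$ are real analytic in $(x,a_i)$, and Assumption 1 holds for each value of the data. For every $i$ and $x\in X$:

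(a) The differences of the values of $\Xi_i(x;\cdot)$ span a space $\mathcal L$ that does not depend on $i$ or $x$. Its projection on the first two components is all of $\mathbb R^p\times\mathrm{Sym}_p$.

(b) For every symmetric $\mathcal G\succeq0$ and nonzero $v\in\operatorname{range}\mathcal G$, the function $v^T\mathcal M_i\mathcal G\nabla K_i$ on $O_i$ is not an affine function of $\Xi_i$.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) From every initial state, almost surely $\max_{i,j}|x_i^n-x_j^n|\to0$ and $\operatorname{dist}(x_i^n,\mathcal E)\to0$.*

*(b) Suppose also that Assumption 4 holds, the steps are regular, $W_1$ is not almost surely constant, and $m\ge4(p+\dim\mathcal L)+2$. Then for Lebesgue-almost every $(a_1,\dots,a_m)$ and every initial state, almost surely all $x_i^n$ converge to one common strict local maximizer of $K$ on $X$.*

*(c) For pairwise or broadcast gossip, (b) holds as soon as $m\ge2p+1$.*

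**Theorem 2.** *Consider the localization model, with regular steps and under Assumptions 2 and 3. Suppose that either*

- *the gossip is pairwise or broadcast and $N\ge8$, or*
- *$W_1$ is not almost surely constant and $N\ge63$.*

*For almost every choice of positions, TDOAs and admissible AOAs of sensors $1,\dots,m$, the following holds. From any initial statistics with negative definite quadratic parts, all estimates converge almost surely to one common strict local maximizer of the likelihood on $X$.*

Every initialization $s_i^0=\bar s_i(y_i)$ with $y_i\in X$ is allowed. If the deployment and measurements have a joint density, the exceptional data have probability zero.

Both theorems rest on the following result, which does not use the EM structure.

**Theorem 3.** *Let Assumptions 2 and 3 hold, with regular steps and $W_1$ not almost surely constant. Consider (2) with Borel maps $h_i$ that are $C^1$ near a point $s^*$. Put $c_i=h_i(s^*)$, $A_i=h_i'(s^*)$ and $A=\frac1m\sum_i A_i$. Assume that $\sum_ic_i=0$ and that $\xi^TA=\alpha\xi^T$ with $\alpha>0$. Suppose that the condition corresponding to the gossip law holds.*

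*(i) If $W_1$ is not almost surely doubly stochastic, $\sum_iw_i\,\xi^Tc_i\ne0$. Here $w\ne0$ is a vector with zero sum that depends only on the law.*

*(ii) If $W_1$ is almost surely doubly stochastic, $\sum_{i,j}B_{ij}\,\xi^TA_ic_j\ne0$. Here $B\ne0$ is a matrix with zero row and column sums that depends only on the law.*

*Then $s^*$ has a neighborhood $\mathcal O$ such that, from every initial state, almost surely some node is outside $\mathcal O$ for infinitely many $n$.*

*For broadcast gossip, it suffices that $\xi^Tc_j\ne0$ for some $j$. For pairwise gossip with $m\ge3$, it suffices that $\xi^T(A_i-A)c_j\ne0$ for some $i,j$.*

The vector $w$ and the matrix $B$ are given in (6). The proofs proceed as follows.

1. The network follows the mean ODE, which has a strict Lyapunov function even when constraints are active (Appendix A).
2. We resample one late gossip matrix. This is unlikely to change whether the algorithm is trapped at a saddle. However, it separates the two runs in an unstable direction, so they cannot both be trapped (Appendix B).
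3. For almost all data, every stationary point is nondegenerate and every saddle equilibrium satisfies the condition of Theorem 3 (Appendix C).
4. The localization model satisfies Assumptions 1 and 4 (Appendix D).

## V. Role of the Hypotheses

The randomness required in Theorem 1(b) is necessary for multimodal likelihoods. Nondegeneracy is defined in Appendix C, where it is shown to hold for almost all data.

**Proposition 1.** *Let Assumptions 1–3 hold with a deterministic matrix $W_n=W$, and let all stationary points be nondegenerate. Suppose that two distinct local maximizers are fixed points of $\bar x\circ\bar s$. Then for all large $n_1$, the algorithm with steps $(\lambda_{n+n_1})_n$ has an initial state whose limit is not a local maximizer.*

The proof is in Appendix E. In the localization model the M-step is strictly concave, so every local maximizer is such a fixed point.

Regularity of the steps cannot simply be deleted either. Take pairwise gossip on the complete graph with $m=8$. Twelve exchanges along the edges of a cube produce the exact average. Let $\lambda_{n_k}=1/k$ at sparse times $n_k$, and $\lambda_n=0$ otherwise. If the gaps grow fast enough, then with positive probability every gap contains these twelve exchanges consecutively. On that event, a network started at any equilibrium converges to it, even if it is a saddle.

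## VI. Conclusion

Random gossip is enough to make distributed EM converge to a strict local maximizer from every initial state, for generic data. We do not claim that this maximizer is global, or that the bounds on the network size are optimal. In particular, the four-sensor experiment of [1] is below the size covered by Theorem 2.

## Appendix A: Proof of Theorem 1(a)

### A. Products of gossip matrices

Extend $(W_n)$ to an i.i.d. sequence indexed by $\mathbb Z$. Put $\tau_n=\sum_{j=1}^n\lambda_j$ and $P_{k,n}=W_k\cdots W_{n+1}$, with $P_{n,n}=I$. The letter $\kappa$ denotes constants that may change from line to line.

Since $(I-J)W_n=(I-J)W_n(I-J)$, Assumption 3 gives $\mathbb E|(I-J)P_{k,n}y|^2\le\rho^{k-n}|y|^2$. The convex hulls of the rows of $P_{k,n}$ decrease with $k$. Hence $P_{k,n}\to\mathbf 1\pi_n^T$ almost surely, for a probability vector $\pi_n$ that depends on $(W_j)_{j>n}$. With $\omega_{k,n}=\|P_{k,n}-\mathbf 1\pi_n^T\|\le2$, we have
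$$\pi_{n-1}^T=\pi_n^TW_n,\qquad\mathbb E\pi_n=\mathbf 1/m,\qquad\mathbb E\,\omega_{k,n}\le\kappa\rho^{(k-n)/2}.\tag{3}$$
Enlarging the interval $(n,k]$ does not increase $\omega_{k,n}$.

**Lemma 1.** *Almost surely, for all $\epsilon,T>0$, as $n\to\infty$,*
$$\sup_{k:\ \tau_k-\tau_n\ge\epsilon}\omega_{k,n}\to0,\qquad\sup_{k:\ \tau_k-\tau_n\le T}\Big|\sum_{j=n+1}^k\lambda_j(\pi_{j-1}-\mathbf 1/m)\Big|\to0.$$

*Proof.* Fix a rational $\epsilon>0$. Cut all large times into consecutive blocks $(n_b,n_{b+1}]$ whose step sums lie in $[\epsilon,2\epsilon]$. If $\hat\lambda_b$ is the largest step in block $b$, then $\sum_be^{-c/\hat\lambda_b}<\infty$ for every $c>0$. The block has at least $\epsilon/\hat\lambda_b$ indices, so (3) gives $\sum_b\mathbb E\,\omega_{n_{b+1},n_b}<\infty$. Every late interval with step sum at least $5\epsilon$ contains a block. This proves the first claim.

The vectors $\zeta_j^T=\pi_j^T(W_j-\bar W)$ are bounded martingale differences in reversed time, and
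$$\pi_{j-1}^T=\sum_{l<L}\zeta_{j+l}^T\bar W^l+\pi_{j+L-1}^T\bar W^L.$$
The last term tends to $\mathbf 1^T/m$ uniformly as $L\to\infty$. On block $b$ we have $\sum\lambda_j^2\le2\epsilon\hat\lambda_b$. For fixed $l$, the Azuma–Hoeffding inequality and the Borel–Cantelli lemma therefore show that the block sums of $\lambda_j\zeta_{j+l}$ tend to zero. So do those of $\lambda_j(\pi_{j-1}-\mathbf 1/m)$.

An interval with step sum at most $T$ consists of at most $T/\epsilon$ blocks and two pieces that contribute $O(\epsilon)$. Letting $\epsilon\to0$ proves the second claim. ∎

**Lemma 2.** *Fix a gossip sequence satisfying Lemma 1, and constants $\epsilon,T,L>0$. Let the $h_i$ be globally Lipschitz, and let $\Phi_t$ be the flow of $h=\frac1m\sum_i h_i$. Start (2) at time $n$ with $\|\mathbf s_n\|\le L$, and put $\hat s_k=\mathbf s_k^T\pi_k$. As $n\to\infty$, uniformly in the starting state,*
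$$\sup_{\epsilon\le\tau_k-\tau_n\le T}\|\mathbf s_k-\mathbf 1\hat s_k^T\|\to0,\qquad\sup_{\tau_k-\tau_n\le T}|\hat s_k-\Phi_{\tau_k-\tau_n}(\hat s_n)|\to0.$$

*Proof.* Gronwall's inequality bounds $\mathbf s_k$ and $H(\mathbf s_k)$ on the window. Iterating (2) gives
$$\mathbf s_k=P_{k,n}\mathbf s_n+\sum_{j=n+1}^k\lambda_jP_{k,j-1}H(\mathbf s_{j-1}).\tag{4}$$
Thus $\|\mathbf s_k-\mathbf 1\hat s_k^T\|\le L\omega_{k,n}+\kappa\sum_j\lambda_j\omega_{k,j-1}$. For any $\epsilon'>0$, the terms with $\tau_k-\tau_{j-1}<\epsilon'$ contribute $O(\epsilon')$. The others contribute $o(1)$ by Lemma 1. This proves the first claim.

Next, $\hat s_j-\hat s_{j-1}=\lambda_j\sum_i\pi_{j-1}(i)h_i(s_i^{j-1})$. By the first claim, replacing $s_i^{j-1}$ by $\hat s_{j-1}$ changes the partial sums by $O(\epsilon')+o(1)$. Now split the window into pieces of step sum about $\epsilon'$. On each piece $\hat s$ varies by $O(\epsilon')$, so Lemma 1 lets us replace $\pi_{j-1}$ by $\mathbf 1/m$ with total error $O(\epsilon')+o(1)$. Hence $\hat s$ is an Euler scheme for $h$ with vanishing accumulated error. Gronwall's inequality gives the second claim. ∎

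### B. A Lyapunov function

Adding the inequalities of Assumption 1 for $s_1$ and $s_2$ gives
$$\mu|\bar x(s_1)-\bar x(s_2)|^2\le(s_1-s_2)^T\big(\phi(\bar x(s_1))-\phi(\bar x(s_2))\big).\tag{5}$$
Thus $\bar x$ and the $h_i$ are Lipschitz on $\mathcal S$, and we extend the $h_i$ to Lipschitz maps on $\mathbb R^d$. By convexity, the iterates and the forward solutions of $\dot s=h(s)$ stay in $\mathcal S$.

Along a solution, let $x(t)=\bar x(s(t))$. For almost every $t$, (5) gives $\dot s^T\phi'\dot x\ge\mu|\dot x|^2$. Also $s^T\phi'\dot x=0$, because $t_1\mapsto s(t)^T\phi(x(t_1))$ is maximal at $t_1=t$. Let $L>0$ bound the operator norm of $\bar s'$. Using (1),
$$\frac d{dt}K(x)=(s+\dot s)^T\phi'\dot x\ge\mu|\dot x|^2,\qquad\frac d{dt}|h|^2=2h^T(\bar s'\dot x-h)\le L^2|\dot x|^2-|h|^2.$$
Hence $V(s)=K(\bar x(s))-\mu L^{-2}|h(s)|^2$ satisfies $\dot V\ge\mu L^{-2}|h|^2$.

At an equilibrium $s^*\in\mathcal S$, put $x^*=\bar x(s^*)$. Then $s^*=\bar s(x^*)$, so (1) and the optimality of $x^*$ give $x^*\in\mathcal E$. Sard's theorem, applied on each face of $X$, shows that $K(\mathcal E)$ has measure zero.

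We use the following result [15, Theorem 5.7 and Proposition 6.4]. Suppose that a semiflow on a compact set has a continuous function that is strictly monotone along non-equilibrium orbits, and whose set of equilibrium values has empty interior. Then the limit set of any asymptotic pseudotrajectory is a connected set of equilibria.

The second claim of Lemma 2 says that the interpolation of $\hat s_n$ is an asymptotic pseudotrajectory, and the first gives consensus. Since $\bar x$ is continuous, part (a) follows. ∎

## Appendix B: Proof of Theorem 3

Let $\Pi$ be the spectral projector of $A$ for the eigenvalues with positive real part, so that $\xi^T\Pi=\xi^T$. Let $\mathcal A$ act on an array by applying $A_i$ to its $i$-th row. Let $\mathbf C$ be the array with rows $c_i^T$.

### A. Growth of an unstable difference

**Lemma 3.** *For every $\Lambda\ge4$ there is $\epsilon>0$ such that, almost surely, the following holds for all large $k$. Let*
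$$\delta_j=W_j(\delta_{j-1}+\lambda_j\mathcal A_j\delta_{j-1}),\qquad j>k,$$
*where $\mathcal A_j$ acts on row $i$ by a matrix within $\epsilon$ of $A_i$. If $0<\|\delta_k\|\le\Lambda|\Pi\delta_k^T\pi_k|$, then $(\delta_j)$ is unbounded.*

*Proof.* The flow $e^{tA}$ expands exponentially on the range of $\Pi$ and grows at most polynomially on its kernel. Choose $T>0$ such that, for $t\in[T,T+1]$ and all $y$,
$$|e^{tA}\Pi y|\ge\big(4+\Lambda\|e^{tA}(I-\Pi)\|_2\big)|\Pi y|.$$
Let $k'$ be the first index with $t=\tau_{k'}-\tau_k\ge T$. Put $y=\delta_k^T\pi_k$ and $y_1=\delta_{k'}^T\pi_{k'}$.

Apply Lemma 2 to the linear fields $A_i$, and bound the effect of $\mathcal A_j-\mathcal A$ by Gronwall's inequality. For small $\epsilon$ and all large $k$, this gives
$$\|\delta_{k'}-\mathbf 1(e^{tA}y)^T\|\le\frac{\|\delta_k\|}{\Lambda\|\Pi\|_2}\le\frac{|\Pi y|}{\|\Pi\|_2}.$$
Write $g=|e^{tA}\Pi y|$. Since $|y|\le\|\delta_k\|\le\Lambda|\Pi y|$, we obtain
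$$|\Pi y_1|\ge g-|\Pi y|\ge\tfrac34g\ge3|\Pi y|,\qquad\|\delta_{k'}\|\le2g\le\Lambda|\Pi y_1|.$$
The hypothesis therefore holds again at $k'$, and the unstable component has tripled. Iterating proves the lemma. ∎

### B. The effect of one exchange

Let $W'$ be an independent copy of $W_1$. Define
$$Z_n=\sum_{l\ge0}(I-J)P_{n-1,n-1-l}\mathbf C,\qquad\Delta_n=(W_n-W')Z_n,$$
$$\Omega_n=1+\sum_{l\ge0}(\omega_{n-1,n-1-l}+\omega_{n+l,n}).$$
These series converge by (3), and $\|\Delta_n\|\le\kappa\Omega_n$.

In case (i), put $Y_n=\Delta_n^T\pi_n$. In case (ii), we have $\pi_n=\mathbf 1/m$ and $\mathbf 1^T\Delta_n=0$, and we define $Y_n$ by
$$\mathbf 1Y_n^T=J\mathcal A\sum_{l\ge0}P_{n+l,n}\Delta_n.$$

The matrix $G=\sum_{l\ge0}(\bar W^l-J)$ has zero row and column sums and is invertible on $\mathbf 1^\perp$. Choose $W$ in the support of the gossip law, not column stochastic in case (i) and different from $\bar W$ in case (ii). Set, respectively,
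$$w^T=\mathbf 1^T(W-\bar W)G,\qquad B=G(W-\bar W)G.\tag{6}$$
In its own case, each of these is nonzero.

**Lemma 4.** *Each sufficient condition in Theorem 3 implies $\mathbb P(\xi^TY_0\ne0)>0$.*

*Proof.* Let $\mathbf A$ have rows $\xi^T(A_i-A)$. Put $U=\pi_0\xi^T$ in case (i), and $U=\frac1m\sum_{l\ge0}P_{l,0}^T\mathbf A$ in case (ii). Then
$$\xi^TY_0=\langle U,(W_0-W')Z_0\rangle,\tag{7}$$
and $U,W_0,W',Z_0$ are independent. Suppose that (7) vanishes almost surely.

We have $\mathbb EZ_0=G\mathbf C$, while $m\,\mathbb EU$ equals $\mathbf 1\xi^T$ in case (i) and $G^T\mathbf A$ in case (ii). Conditioning on $W_0$ gives $\langle\mathbb EU,(W-\bar W)G\mathbf C\rangle=0$ for every $W$ in the support. This contradicts condition (i) or (ii).

For broadcast gossip, the vectors $\mathbf 1^T(W-\bar W)$ are $\beta$ times the rows of the graph Laplacian. They span $\mathbf 1^\perp$, so $\mathbf C\xi=0$, again a contradiction.

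For pairwise gossip, write $W_e=I-\frac12b_eb_e^T$, where $b_e$ is the signed incidence vector of the edge $e$. The support of $Z_0$ is mapped into itself by each map $z\mapsto\mathbf C+W_ez$. The span $\mathcal Z$ of differences of its points is thus invariant under left multiplication by each $b_eb_e^T$. Products along paths of adjacent edges give nonzero multiples of every $b_eb_f^T$, and these span all linear maps of $\mathbf 1^\perp$. Hence $\mathcal Z=\mathbf 1^\perp\otimes\mathcal V$ for a subspace $\mathcal V\subset\mathbb R^d$.

If $y\perp\mathcal V$, then $z=Z_0y$ is almost surely constant, and $\mathbf Cy=\frac12b_eb_e^Tz$ for every $e$. As $m\ge3$, two of the $b_e$ are not parallel, so $\mathbf Cy=0$. Therefore $\mathcal V$ contains every $c_j$. The same argument applies to $mU$ and the rows of $\mathbf A$.

By bilinearity, (7) then vanishes when $U=y_1\,\xi^T(A_i-A)$, $Z_0=y_2c_j^T$ and $W_0-W'=W_e-W_f$, for all $y_1,y_2\perp\mathbf 1$. Choosing $y_1^T(W_e-W_f)y_2\ne0$ gives $\xi^T(A_i-A)c_j=0$ for all $i,j$, a contradiction. ∎

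### C. Resampling

By Lemma 4, there is $\nu\ge1$ such that the events
$$\mathcal B_n=\{|\Pi Y_n|\ge1/\nu,\ |Y_n|\le\nu,\ \Omega_n\le\nu\}$$
have a common positive probability. Let $\epsilon\in(0,1)$, to be fixed below. Let $\mathcal O$ be a ball around $s^*$ on which $h_i$ and $h_i'$ are within $\epsilon$ of $c_i$ and $A_i$.

Suppose that the conclusion fails. Then for some $n_1$, the event $\mathcal T$ that all nodes are in $\mathcal O$ at all times $n\ge n_1$ has positive probability. We may assume that $\lambda_n>0$ for $n\ge n_1$.

Run the algorithm a second time from the same initial state, with $W_n$ replaced by $W'$ and all other matrices unchanged. Let $\mathcal T_n$ be the corresponding event, and let $\delta_j$ be the difference of the two runs. We claim that
$$\mathbb P(\mathcal T\cap\mathcal T_n\cap\mathcal B_n)\to\mathbb P(\mathcal T)\,\mathbb P(\mathcal B_0)>0.\tag{8}$$

To see this, approximate $\mathcal T$ in probability by an event depending on $W_1,\dots,W_L$. For $n>L$, the replacement preserves both this event and the law of the sequence. Hence $\mathbb P(\mathcal T\triangle\mathcal T_n)\to0$. By stationarity, $\mathcal B_n$ can be approximated uniformly in $n$ by events depending on $W'$ and on $(W_j)_{|j-n|\le L}$. For $n>2L$, these are independent of the first approximation, and (8) follows.

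We now work on $\mathcal T\cap\mathcal T_n$, with $o_P$ and $O_P$ referring to convergence and boundedness in probability. Regularity gives $\lambda_{n+l}/\lambda_n\to1$ for each fixed $l\in\mathbb Z$. It also gives $\lambda_j/\lambda_n\le\kappa_\vartheta\,\vartheta^{|j-n|}$ for every $\vartheta>1$ and all $j,n\ge n_1$. By (4),
$$\delta_n=(W_n-W')\Big[P_{n-1,n_1}\mathbf s_{n_1}+\sum_{j=n_1+1}^n\lambda_jP_{n-1,j-1}H(\mathbf s_{j-1})\Big].$$
Since $\|(W_n-W')P_{n-1,j}\|\le2\omega_{n-1,j}$, (3) and dominated convergence yield
$$\|\delta_n/\lambda_n-\Delta_n\|\le2\epsilon\Omega_n+o_P(1).\tag{9}$$

Put $k=n+\lceil4\log\lambda_n/\log\rho\rceil$. Then $\mathbb E\,\omega_{k,n}=O(\lambda_n^2)$. Taking $\vartheta$ close to 1 gives $\tau_k-\tau_n=o(\lambda_n^{2/3})$. By the mean value formula on $\mathcal O$, the differences $\delta_j$, $j>n$, satisfy the recursion of Lemma 3. Expanding that recursion gives
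$$\delta_k=P_{k,n}\delta_n+\sum_{j=n+1}^k\lambda_jP_{k,j-1}\mathcal A_jP_{j-1,n}\delta_n+O\big((\tau_k-\tau_n)^2\|\delta_n\|\big).$$
The last term is $o_P(\lambda_n^2)$. The first is $\mathbf 1\pi_n^T\delta_n+O_P(\lambda_n^3)$.

In case (i), the sum is $o_P(\lambda_n)$. Thus (9) gives, with $\iota=1$,
$$\|\delta_k/\lambda_n^\iota-\mathbf 1Y_n^T\|\le\kappa_1\epsilon\Omega_n^2+o_P(1).\tag{10}$$

In case (ii), we have $\pi_n^T\delta_n=0$ and $\|P_{j-1,n}\delta_n\|\le\omega_{j-1,n}\|\delta_n\|$. Divide the sum by $\lambda_n^2$. By (3) and dominated convergence, replacing $\lambda_j/\lambda_n$ by 1 and $P_{k,j-1}$ by $J$ costs $o_P(1)$. Replacing $\mathcal A_j$ by $\mathcal A$ and $\delta_n/\lambda_n$ by $\Delta_n$ costs at most $\kappa\epsilon\Omega_n^2+o_P(1)$. Extending the sum to infinity costs $o_P(1)$ and produces $\mathbf 1Y_n^T$. Hence (10) holds with $\iota=2$.

The constant $\kappa_1$ depends on neither $\epsilon$ nor the initial state. Fix $\epsilon$ so small that Lemma 3 applies with $\Lambda=4\nu^2$ and that $\kappa_1\epsilon\nu^2\le1/(4\nu\|\Pi\|_2)$. On the event in (8), outside a set whose probability tends to zero, (10) gives
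$$|\Pi\delta_k^T\pi_k|\ge\lambda_n^\iota/(2\nu),\qquad\|\delta_k\|\le2\nu\lambda_n^\iota .$$
Lemma 3 then makes $(\delta_j)$ unbounded, although both runs stay in $\mathcal O$. This contradicts (8). ∎

## Appendix C: Proof of Theorem 1(b) and (c)

### A. Nondegenerate stationary points

**Lemma 5.** *Let $\mathcal Y$ be an analytic manifold of dimension less than $L$, and let $f_i:\mathcal Y\times O_i\to\mathbb R$ be analytic for $i=1,\dots,L$. Suppose that $f_i(y,\cdot)\not\equiv0$ for all $i$ and all $y$ in a set $\mathcal Y_0$. Then for almost every $(a_1,\dots,a_L)$, no $y\in\mathcal Y_0$ satisfies all the equations $f_i(y,a_i)=0$.*

*Proof.* At a common zero, each $f_i$ vanishes to finite order in $a_i$. Some derivative $g_i$ of $f_i$ in $a_i$, possibly of order zero, therefore has $g_i=0$ and $\nabla_{a_i}g_i\ne0$. For each of the countably many choices of derivatives, these conditions define a submanifold of codimension $L$ in $\mathcal Y\times\prod O_i$. Its dimension is less than that of $\prod O_i$, so its projection has measure zero. ∎

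Let $x^*\in\mathcal E$ lie in the relative interior of a face $F$. Let the columns of $R$ be an orthonormal basis of the directions of $F$. We call $x^*$ *nondegenerate* if $y\mapsto\nabla K(x^*)^Ty$ attains its maximum over $X$ exactly on $F$, and $R^T\nabla^2K(x^*)R$ is nonsingular.

For almost all data, every stationary point is nondegenerate. To prove this, apply Lemma 5 to $|\nabla_{a_i}(v^T\nabla K_i)|^2$, with $y=(x,v)$ and $|v|=1$. This is possible by Assumption 4(a), since $m>2p-1$. On a set of data of full measure, which is open by compactness, the derivative of $\nabla K(x)$ in the data is then onto $\mathbb R^p$ for all $x\in X$.

For faces $F\subset F_1$, consider the projection of $\nabla K$ on the directions of $F_1$, as a map on the relative interior of $F$. By parametric transversality, zero is a regular value of this map for almost all data. For $F_1=F$, this gives the Hessian condition. For $F_1\ne F$, it means that the map has no zeros, which gives the condition on the maximizing face.

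Fix such data and a point $x^*\in\mathcal E$. Comparing vertices shows that a linear function with gradient close to $\nabla K(x^*)$ has all its maximizers in $F$. Stationary points near $x^*$ therefore lie in $F$, where $x^*$ is an isolated critical point. Thus the compact set $\mathcal E$ is finite.

The equilibria are finite in number as well. By Appendix A, all $s_i^n$ converge almost surely to one equilibrium $s^*$. If $R^T\nabla^2KR$ is negative definite at $x^*=\bar x(s^*)$, or if $F$ is a vertex, the second-order sufficient condition makes $x^*$ a strict local maximizer. It remains to exclude equilibria at which this matrix has a positive eigenvalue.

### B. Linearization at a saddle

At an equilibrium, Assumption 1 gives $R^T\mathcal HR\succeq\mu I$. Put $\mathcal G=R(R^T\mathcal HR)^{-1}R^T$.

For $s\in\mathcal S$ near $s^*$, the point $\bar x(s)$ maximizes the linear function with gradient $\phi'(\bar x(s))^Ts$. It therefore lies in $F$ and solves $R^T\phi'(x)^Ts=0$. By the implicit function theorem, $\bar x$ has a smooth extension near $s^*$ with derivative $\mathcal G\phi'^T$. Consequently,
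$$A_i=\bar s_i'\,\mathcal G\phi'^T-I,\qquad c_j=\bar s_j(x^*)-s^*.\tag{11}$$

At a saddle, there are $\alpha>0$ and a nonzero $v\in\operatorname{range}R$ with $\mathcal G\nabla^2K\,v=\alpha v$. Then $\mathcal G\mathcal Mv=(1+\alpha)v$, so $\xi=\phi'v$ satisfies $\xi^TA=\alpha\xi^T$. Using (1) and $R^T\nabla K=0$, we find
$$\xi^Tc_j=v^T\nabla K_j,\qquad\xi^TA_ic_j=v^T\mathcal M_i\mathcal G\nabla K_j-v^T\nabla K_j.\tag{12}$$

### C. Pairwise and broadcast gossip

Let $m\ge2p+1$. Apply Lemma 5 with $y=(x,v,t)$, $|v|=1$, $t\in\mathbb R$, first to $v^T\nabla K_i-t$ and then to $v^T\mathcal M_iv-t$. For almost all data, at every $x\in X$, the vectors $\nabla K_j$ span $\mathbb R^p$. Moreover, for each $v\neq0$, the numbers $v^T\mathcal M_iv$ are not all equal.

The first property and (12) give $\xi^Tc_j\ne0$ for some $j$. It also shows that the vectors $\mathcal G\nabla K_j$ span $\operatorname{range}R$, which contains $v$. If all the numbers
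$$\xi^T(A_i-A)c_j=v^T(\mathcal M_i-\mathcal M)\mathcal G\nabla K_j$$
vanished, the $v^T\mathcal M_iv$ would all be equal. Theorem 3 thus excludes every saddle, proving (c).

### D. Arbitrary non-deterministic gossip

Put $m_0=p+\dim\mathcal L$. Call the data *flexible* if, for every $x\in X$ and every set $\mathcal C$ of $m_0$ nodes, the derivative of $\sum_{k\in\mathcal C}\Xi_k(x;a_k)$ in the data is onto $\mathcal L$. Flexible data form an open set. It has full measure, by Lemma 5 applied to $|\nabla_{a_k}(\zeta^T\Xi_k)|^2$ with $y=(x,\zeta)$ and $\zeta$ a unit vector of $\mathcal L$.

Fix $x$ and flexible data $a^0$. For a set $\mathcal I$ of at least $2m_0+1$ nodes, let $\mathcal F_{\mathcal I}$ be a small neighborhood of $(a_i^0)_{i\in\mathcal I}$ in the level set of $\sum_{i\in\mathcal I}\Xi_i(x;a_i)$. It is a manifold.

**Lemma 6.** *Let $\psi_i:O_i\to\mathbb R$ be analytic, with $\sum_{i\in\mathcal I}\psi_i(a_i)$ constant on $\mathcal F_{\mathcal I}$. Then there is one $\zeta\in\mathcal L$ such that $\psi_i-\zeta^T\Xi_i$ is constant for every $i\in\mathcal I$.*

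*Proof.* At each $a\in\mathcal F_{\mathcal I}$ there is a Lagrange multiplier $\zeta(a)\in\mathcal L$ with $\nabla\psi_k=(\partial_{a_k}\Xi_k)^T\zeta(a)$ for all $k\in\mathcal I$. The equations of any $m_0$ nodes determine it.

Given $i$, choose disjoint sets $\mathcal C,\mathcal C'\subset\mathcal I\setminus\{i\}$ of size $m_0$. By the implicit function theorem, we can move $a_i$ freely near $a_i^0$ and remain in $\mathcal F_{\mathcal I}$ by adjusting only the nodes of $\mathcal C'$. The nodes of $\mathcal C$ do not move, so $\zeta(a)=\zeta(a^0)$. Thus $\psi_i-\zeta(a^0)^T\Xi_i$ is constant near $a_i^0$, and hence on $O_i$. ∎

Taking each $\psi_i$ linear in $\Xi_i$ gives a consequence that we use below. As $a$ ranges over $\mathcal F_{\mathcal I}$, the increments $(\Xi_i(a_i)-\Xi_i(a_i^0))_{i\in\mathcal I}$ span
$$\Big\{(y_i)\in\mathcal L^{\mathcal I}:\sum_i y_i=0\Big\}.\tag{13}$$

On each face, consider the critical points for which $R^T\nabla^2KR$ is nonsingular with a positive eigenvalue and $R^T\mathcal HR\succ0$. They lie on countably many analytic branches $a\mapsto x(a)$, defined on connected open sets of data. By (12), the condition in Theorem 3 is $\Psi\ne0$, where
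$$\Psi=\sum_iw_i\,v^T\nabla K_i\quad\text{in case (i)},\qquad\Psi=\sum_{i,j}B_{ij}\,v^T\mathcal M_i\mathcal G\nabla K_j\quad\text{in case (ii)}.$$

Along a branch, the eigenvalues of $(R^T\mathcal HR)^{-1}R^T\nabla^2KR$ are real and nonzero. The spectral projector for the positive ones is therefore analytic. Since $\Psi$ is linear in $v$, the data for which it vanishes for every unstable eigenvector form the zero set of an analytic map. It suffices to show that this map is not identically zero.

Suppose that it is. Choose flexible data $a^0$ on the branch, and take $x=x(a^0)$ and an unstable eigenvector $v$. On $\mathcal F=\mathcal F_{\{1,\dots,m\}}$, the quantities $\nabla K(x)$, $\mathcal M(x)$ and $\mathcal H(x)$ are constant. Hence $x(a)=x$ there, $\mathcal G$ and $v$ remain the same, and $\Psi=0$ on $\mathcal F$.

In case (i), Lemma 6 shows that $w_i\,v^T\nabla K_i$ defines the same linear functional on $\mathcal L$ for every $i$. By Assumption 4(a), all $w_i$ are equal. This is impossible, since $w\ne0$ has zero sum.

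In case (ii), write $\Psi=\sum B_{ij}\,b(\Xi_i,\Xi_j)$ with $b$ bilinear. Take four distinct nodes $i,i',j,j'$. Since $m\ge4m_0+2$, we can partition the nodes into sets $\mathcal I\supset\{i,i'\}$ and $\mathcal I'\supset\{j,j'\}$, each of size at least $2m_0+1$. The mixed difference of $\Psi$ on $\mathcal F_{\mathcal I}\times\mathcal F_{\mathcal I'}\subset\mathcal F$ gives
$$\sum_{k\in\mathcal I,\ l\in\mathcal I'}\big[B_{kl}\,b(y_k,y_l)+B_{lk}\,b(y_l,y_k)\big]=0$$
for all increments. By bilinearity, this holds on the two spaces (13).

Choose $y_i=-y_{i'}$ with first two components $(0,I)$, choose $y_j=-y_{j'}$ with first two components $(v,0)$, and set the other $y_k$ to zero. Then $b(y_i,y_j)=v^T\mathcal Gv>0$ and $b(y_j,y_i)=0$. Therefore
$$B_{ij}-B_{i'j}-B_{ij'}+B_{i'j'}=0.$$
Thus $B_{ij}-B_{i'j}$ does not depend on $j\notin\{i,i'\}$. These differences are additive over triples of indices, so they equal $f_i-f_{i'}$ for some vector $f$. It follows that $B_{ij}=f_i+g_j$ for $i\ne j$, for some vector $g$.

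Put $t_i=B_{ii}-f_i-g_i$. Some $t_i$ is nonzero, since otherwise $B=(I-J)B(I-J)=0$. The sum $\Xi=\sum_k\Xi_k$ is constant on $\mathcal F$, and there
$$0=\Psi=\sum_i\big[t_i\,b(\Xi_i,\Xi_i)+f_i\,b(\Xi_i,\Xi)+g_i\,b(\Xi,\Xi_i)\big].$$
By Lemma 6, $b(\Xi_i,\Xi_i)$ is an affine function of $\Xi_i$ whenever $t_i\ne0$. This contradicts Assumption 4(b).

For almost all data, Theorem 3 therefore excludes each of the finitely many saddle equilibria. This proves (b). ∎

## Appendix D: Proof of Theorem 2

Take $a_i=(\tilde d_i,\tilde\theta_i,\mathbf p_i)$, with $\tilde\theta_i$ in one of the open intervals of admissible angles. There are countably many such choices, and all the functions involved are analytic on each.

We verify the assumptions for one node and drop its index on $r,\mathbf g,\tilde\theta$. Rescaling lengths is a linear change of parameters that preserves the properties to be checked, so we take $\sigma_i=1$. Put $\mathbf e=\mathbf e(\gamma_0)$ and $\mathbf y=\mathbf g-u\mathbf e$. With posterior moments, direct differentiation gives
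$$\nabla K_i=\mathbb E\begin{pmatrix}r\mathbf y\\-r\ell\end{pmatrix},\qquad\mathcal H_i=\begin{pmatrix}\mathbb E\,\mathbf y\mathbf y^T&0\\0&\ell^2\end{pmatrix},$$
$$\mathcal M_i=\operatorname{Cov}\begin{pmatrix}r\mathbf y\\-r\ell\end{pmatrix}+\mathbb E\begin{pmatrix}0&\ell\mathbf y-r\mathbf e\\(\ell\mathbf y-r\mathbf e)^T&0\end{pmatrix}.$$

The support of $\mathbf g$ is not contained in a line, and $\ell\ne0$ on $\mathcal Q$. Hence $\mathcal H_i\succ0$. Let $\mathcal S$ be the convex hull of the sets $\bar s_i(X)$ and the initial statistics. By compactness, $s^T\phi$ is uniformly strongly concave for $s\in\mathcal S$, which proves Assumption 1.

To check Assumption 4, fix $x$ and evaluate at $\mathbf p_i=\mathbf q$. There $r$ is nonrandom and can take any real value, and the posterior equals the prior. Write $\mathbf m=\mathbb E\mathbf y$, $\mathbf S=\mathbb E\,\mathbf y\mathbf y^T$ and $\boldsymbol\Sigma=\mathbf S-\mathbf m\mathbf m^T$, all functions of $\tilde\theta$. Then
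$$\nabla K_i=r\begin{pmatrix}\mathbf m\\-\ell\end{pmatrix},\quad\mathcal M_i=\begin{pmatrix}r^2\boldsymbol\Sigma&\ell\mathbf m-r\mathbf e\\(\ell\mathbf m-r\mathbf e)^T&0\end{pmatrix},\quad\mathcal H_i=\begin{pmatrix}\mathbf S&0\\0&\ell^2\end{pmatrix}.\tag{14}$$

### A. Independence of the prior moments

The entries of $\mathbf m$ and $\mathbf S$ are affine combinations of the integrals $\int_{-\eta}^\eta\sec^k(\tilde\theta+t-\beta_j)\,dt$, with $k=1,2$. These are holomorphic on the complex plane with the inadmissible real angles removed, which is a connected set. A polynomial identity among the entries on one admissible interval thus holds on all of them.

Let the upper end of the window be $\beta_j+\pi/2-\epsilon$. This is admissible for small $\epsilon>0$, because the orientations are more than $2\eta$ apart. With $\mathbf e_j=\mathbf e(\beta_j)$, as $\epsilon\to0$,
$$\mathbf m=\frac{\varpi_j}{2\eta}\log\frac1\epsilon\;\mathbf e_j+O(1),\qquad\mathbf S=\frac{\varpi_j}{2\eta\epsilon}\,\mathbf e_j\mathbf e_j^T+O\Big(\log\frac1\epsilon\Big).\tag{15}$$

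A quadratic form on $\mathbb R^2$ that vanishes in three pairwise nonparallel directions is zero. Comparing the orders $\epsilon^{-1}$, $\log^2\epsilon$ and $\log\epsilon$ in turn, we conclude:

(∗) The constant 1 and the distinct entries of $\mathbf m$, $\mathbf m\mathbf m^T$ and $\mathbf S$ are linearly independent.

### B. Verification of Assumption 4(a)

The differences of the values of $\Xi_i$ lie in $\mathcal L=\mathbb R^3\times\mathrm{Sym}_3\times\mathrm{Sym}_2$, where the last factor is the $\mathbf q\mathbf q$ block of $\mathcal H_i$. This space has dimension 12.

Suppose that a linear functional on $\mathcal L$ is constant on the values (14). We compare powers of $r$ and use (∗).

- The $r^2$ term shows that its coefficients on $\mathcal M_i^{\mathbf q\mathbf q}$ vanish.
- The $r^0$ term shows that its coefficients on $\mathcal M_i^{\mathbf qu}$ and $\mathcal H_i^{\mathbf q\mathbf q}$ vanish.
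- The $r^1$ term then shows that its coefficients on $\nabla K_i$ vanish.

Only a multiple of $\mathcal M_i^{uu}=\ell^2\operatorname{Var}(r)$ remains. This function is zero at $\mathbf p_i=\mathbf q$ and positive elsewhere. No nonzero functional is therefore constant on all of $O_i$, which proves (a).

### C. Verification of Assumption 4(b)

Suppose that $\psi=v^T\mathcal M_i\mathcal G\nabla K_i$ is an affine function of $\Xi_i$. On (14), $\psi$ is then a polynomial in $r$ of degree at most two, and its coefficient of $r$ is affine in $\mathbf m$. Write $v=(v_{\mathbf q},v_u)$.

If $v_{\mathbf q}\ne0$, choose $j$ with $\mathbf e_j^Tv_{\mathbf q}\ne0$. Since $v\in\operatorname{range}\mathcal G$, we have $\mathcal G(\mathbf e_j,0)\ne0$, and hence $\mathbf e_j^T\mathcal G^{\mathbf q\mathbf q}\mathbf e_j>0$. The coefficient of $r^3$ in $\psi$ is $(\boldsymbol\Sigma v_{\mathbf q},0)^T\mathcal G(\mathbf m,-\ell)$. By (15), it is asymptotic to a nonzero multiple of $\epsilon^{-1}\log(1/\epsilon)$. It cannot vanish identically, which is a contradiction.

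If $v_{\mathbf q}=0$, the coefficient of $r$ is $v_u\ell\,(\mathbf m,0)^T\mathcal G(\mathbf m,-\ell)$. By (∗), it is affine in $\mathbf m$ only if $\mathcal G^{\mathbf q\mathbf q}=0$. Since $\mathcal G\succeq0$, its only nonzero entry is then $\mathcal G^{uu}$. Thus $\psi$ is a nonzero multiple of $\mathcal M_i^{uu}\,\partial_uK_i$, and it vanishes on (14). By the preceding subsection, an affine function of $\Xi_i$ that vanishes on (14) is a multiple of $\mathcal M_i^{uu}$. Hence $\partial_uK_i$ is constant for $\mathbf p_i\ne\mathbf q$, and so everywhere by continuity. This contradicts (a).

Theorem 1 now applies with $p=3$ and $\dim\mathcal L=12$. Its bounds are $m\ge62$ and $m\ge7$. The exceptional sets in Appendix C are defined through the $\Xi_i$ and the gossip law, so they do not depend on the initial statistics. ∎

## Appendix E: Proof of Proposition 1

By Appendices A and C, every run converges to one of finitely many equilibria. Consider an equilibrium whose parameter is a local maximizer. By (11), the nonzero eigenvalues of $A+I$ are eigenvalues of $I+(R^T\mathcal HR)^{-1}R^T\nabla^2KR$. These are real and less than 1, so the equilibrium is asymptotically stable.

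Choose a small ball around it whose closure contains no other equilibrium. Choose $T$ such that $\Phi_t$, for $t\in[T,T+1]$, maps the part of this ball in $\mathcal S$ into the concentric ball of half the radius. By Lemma 2, if all nodes are in the ball at a sufficiently late time, they return to it infinitely often. They therefore converge to its center.

The set of initial states leading to each such equilibrium is thus relatively open in $\mathcal S^m$. For large $n_1$, at least two of these disjoint sets are nonempty. They cannot cover the connected set $\mathcal S^m$. ∎
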